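# Uniqueness, Phase Transitions and Cartoons in Total Variation Regularised Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burger, Franek and Schönlieb proposed to estimate a density, or to extract its cartoon, by minimising the squared Wasserstein distance to the data plus a multiple of the total variation. We ask whether this determines an estimator when the data are samples, and whether the cartoon is really piecewise constant. We work on $\mathbb R^d$ with compactly supported data.

In every dimension, every sample with at least two distinct points has a critical regularisation parameter at which the minimiser is not unique and the regularisation path jumps. On the line, almost every sample has only finitely many parameters with more than one minimiser. For $d\le7$ there is a set of data, open and dense for Wasserstein convergence combined with Hausdorff convergence of the supports, on which the minimiser is unique and consists of finitely many constant regions with $C^2$ edges. On this set the number of regions is locally constant, and the minimiser is locally $\frac12$-Hölder continuous from $W_1$ to $L^1$.

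**AMS Subject Classification:** 49Q22, 49Q20, 62G07, 68U10

**Keywords:** Optimal transport, total variation, density estimation, uniqueness, staircasing.

## 1 Introduction

Total variation penalties are used in density estimation when the density is expected to have sharp edges. The Wasserstein distance is a convenient fidelity for them, because it compares a density with raw samples directly. The combination was introduced by Burger, Franek and Schönlieb [5]. On the whole space it reads

$$J_\nu(u)=\tfrac12W_2(\nu,u)^2+\epsilon|Du|(\mathbb R^d)\ \to\ \min_{u\in\mathcal U}.\tag{1.1}$$

Here $\epsilon>0$, the datum $\nu$ belongs to the set $\mathcal P_c$ of compactly supported probability measures, and $\mathcal U$ is the set of probability densities in $BV(\mathbb R^d)$ with finite second moment. The sublevel sets of $J_\nu$ are compact in $L^1$, so the set $M(\nu)$ of minimisers is not empty.

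In [5] a minimiser serves both as a density estimate and as the cartoon of $\nu$. The first use presupposes uniqueness. However, the uniqueness theorem of [5] requires a strictly convex regulariser, and for samples neither term of (1.1) is strictly convex. The second use suggests finitely many constant regions, although nothing in (1.1) imposes this. We study both points.

**State of the art** Carlier and Poon [7] and Chambolle, Duval and Machado [8] derived optimality conditions for absolutely continuous data. For such data the transport term is strictly convex, which gives uniqueness. The recent uniqueness theorem for regularised barycenters [17] also assumes absolute continuity. In [8] the level sets of the minimiser are shown to solve a prescribed curvature problem, which is our starting point. The example $\nu=(1-|x|)_+dx$ in [7] shows that minimisers need not be piecewise constant. For energies that are convex along generalised geodesics the solution map is now known to be nonexpansive [18], but this does not cover the total variation.

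For quadratic fidelities, flat regions are known to occur [11]. With finitely many linear measurements, some solution is piecewise constant [3, 4]. The closest result to our Section 4 is due to De Castro, Duval and Petit [9]. For planar linear inverse problems with a $C^1$ kernel, they prove that a piecewise constant structure is stable if a non-degenerate source condition is assumed. We take from them the idea of requiring strict stability of the level sets. In our problem the dual variable is only semiconcave, is in general not unique, and depends on the data through an optimal transport problem. We also prove that non-degeneracy holds for a dense set of data.

**Density estimation from samples** Let $\nu$ consist of $N\ge2$ atoms. In any dimension, the minimiser is exactly a kernel estimator with a flat kernel up to a critical parameter $\epsilon_*$. At $\epsilon_*$, before any two kernels touch, there are several minimisers, and beyond it the total variation has dropped by a definite amount (Theorem 3.1). On the line all minimisers are histograms, and for almost every sample uniqueness fails at only finitely many parameters (Theorem 3.3).

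**Cartoons** We equip $\mathcal P_c$ with the distance

$$\varrho(\nu,\nu')=W_2(\nu,\nu')+d_H(\operatorname{supp}\nu,\operatorname{supp}\nu'),$$

where $d_H$ is the Hausdorff distance. Mollifications of $\nu$ converge to $\nu$ in $\varrho$, and so do empirical measures almost surely. For $d\le7$ and fixed $\epsilon$ we find a $\varrho$-open and dense set of data for which the minimiser is unique, piecewise constant and stable in norm (Theorem 4.1). Every compactly supported probability density is an $L^1$-limit of smooth densities from this set. Thus the sloping parts in the example of [7] disappear under suitable arbitrarily small perturbations.

**Organisation of the paper** Section 2 describes $M(\nu)$ by a dual certificate. Section 3 treats discrete data. Section 4 treats generic data and gives consequences for random sampling.

## 2 Analysis of the Variational Problem

### 2.1 Preliminaries

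Let $\varphi$ be locally Lipschitz and positive outside a ball. For sets $E$ of finite measure and nonnegative $v\in BV(\mathbb R^d)$ put

$$F_\varphi(E)=\epsilon P(E)+\int_E\varphi\,dx,\qquad G_\varphi(v)=\epsilon|Dv|(\mathbb R^d)+\int\varphi v\,dx=\int_0^\infty F_\varphi(\{v>t\})\,dt,$$

where $P$ is the perimeter. We write $n_E$ for the outer normal of $E$ and $H$ for the sum of the principal curvatures. For $d=1$ a compact hypersurface is a finite set, and curvatures and tangential gradients are zero.

Intersecting with a ball does not increase the perimeter. Hence $F_\varphi$ has minimisers, possibly empty, and they lie in any ball outside which $\varphi>0$. They are $(\Lambda,r_0)$-perimeter minimisers, so the following classical facts apply. See [13, Chapters 21 and 26–28], [1, Theorem 4.2] and, for the Schauder estimates, [10]. The case $d=1$ is elementary.

**Lemma 2.1.** *Let $\varphi_k\to\varphi$ locally uniformly, all these functions being locally Lipschitz and positive outside one ball.*

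*(a) A minimiser $E$ of $F_\varphi$ has an open representative whose boundary is the support of $D1_E$ and is Lebesgue negligible. At no boundary point does $E$ have density $0$ or $1$.*

*(b) Minimisers $E_k$ of $F_{\varphi_k}$ converge along a subsequence in $L^1$ to a minimiser $E$ of $F_\varphi$, and $\partial E_k\to\partial E$ in the Hausdorff sense. If $E$ is empty, so is $E_k$ eventually.*

*(c) If $d\le7$, then $\partial E$ is a compact $C^2$ hypersurface on which $\epsilon H=-\varphi$. In (b), $\partial E_k$ is eventually a normal graph over $\partial E$ whose $C^1$ norm tends to zero, and the outer normals converge.*

We call $\varphi$ *admissible* if it is positive outside a ball, $F_\varphi\ge0$, and

$$\Phi(x):=\tfrac12|x|^2-\varphi(x)$$

is finite and convex. A capital letter always denotes the convex function associated with a potential in this way. Let $\mathcal Z(\varphi)=\{E:F_\varphi(E)=0\}$. For admissible $\varphi$ these are exactly the minimisers of $F_\varphi$.

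**Lemma 2.2.** *Let $\varphi$ be admissible.*

*(a) $\mathcal Z(\varphi)$ is closed under finite unions, finite intersections and $L^1$-limits. If $G_\varphi(v)=0$, then $\{v>t\}\in\mathcal Z(\varphi)$ for all $t\ge0$.*

*(b) Let $d\le7$ and $E,E'\in\mathcal Z(\varphi)$. Then $n_E=n_{E'}$ on $\partial E\cap\partial E'$. If $E\subset E'$, a component of $\partial E$ and a component of $\partial E'$ are equal or disjoint.*

*Proof.* We have $|D1_{E\cup E'}|+|D1_{E\cap E'}|\le|D1_E|+|D1_{E'}|$ as measures. Together with lower semicontinuity this gives the closure properties. The coarea formula gives $\{v>t\}\in\mathcal Z(\varphi)$ for almost every $t$. The other levels are limits of these.

Let $x\in\partial E\cap\partial E'$. By Lemma 2.1(c), $E\cap E'$ has density $0$, $\frac12$ or $1$ at $x$, so $n_E(x)=\pm n_{E'}(x)$. If the normals are opposite, then near $x$ the set $E\cap E'$ is negligible and $E\cup E'$ has full measure. The above inequality of measures is then strict, and $F_\varphi(E\cup E')+F_\varphi(E\cap E')<0$, which is impossible.

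If $E\subset E'$, the two boundaries are near $x$ ordered graphs solving $\epsilon H=-\varphi$. Since $\varphi$ is locally Lipschitz, their difference solves a linear elliptic equation with bounded coefficients. By the strong maximum principle $\partial E\cap\partial E'$ is open in both boundaries. It is also closed. $\square$

### 2.2 Dual Formulation

An admissible $\varphi$ is a *certificate* for $\nu$ if some $u\in\mathcal U$ satisfies

$$G_\varphi(u)=0,\qquad(\nabla\Phi)_\#u=\nu.\tag{2.1}$$

This is a form of the optimality conditions in [7, 8]. We denote the Fenchel gap by $\gamma(x,y)=\Phi(x)+\Phi^*(y)-x\cdot y\ge0$.

**Lemma 2.3.** *Let $\varphi$ be a certificate for $\nu$. If $v\in\mathcal U$ and $\pi$ is an optimal plan from $v$ to $\nu$, then*

$$J_\nu(v)-\min J_\nu=G_\varphi(v)+\int\gamma\,d\pi.\tag{2.2}$$

*In particular $M(\nu)$ is the set of solutions of (2.1).*

*Proof.* Put $\psi(y)=\frac12|y|^2-\Phi^*(y)$, so that $\frac12|x-y|^2=\varphi(x)+\psi(y)+\gamma(x,y)$. A solution of (2.1) has bounded support, so $\psi$ is bounded $\nu$-almost everywhere. Therefore

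$$J_\nu(v)=\int\psi\,d\nu+G_\varphi(v)+\min_\pi\int\gamma\,d\pi.$$

The last two terms are nonnegative, and both vanish exactly when $v$ solves (2.1). $\square$

Certificates need not be unique outside the support of the minimiser. We single out the largest one.

**Lemma 2.4.** *Let $d\le7$ and $\nu\in\mathcal P_c$.*

*(a) There is exactly one certificate $\varphi_\nu$ with $\nabla\Phi_\nu\in\operatorname{supp}\nu$ almost everywhere.*

*(b) Let $\varphi$ be any certificate and $u\in M(\nu)$. Then $\varphi\le\varphi_\nu$, with equality on $\operatorname{supp}u$. If $\Phi$ is strictly convex, the inequality is strict almost everywhere outside $\operatorname{supp}u$.*

*(c) If $\varrho(\nu_k,\nu)\to0$, then the $\varphi_{\nu_k}$ are positive outside one ball and converge locally uniformly to $\varphi_\nu$. Any $u_k\in M(\nu_k)$ converge along a subsequence in $L^1$ to an element of $M(\nu)$.*

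*Proof.* *Existence.* Let $S=\operatorname{supp}\nu$. For $\psi\in C(S)$ put

$$\psi^c(x)=\min_{y\in S}\big(\tfrac12|x-y|^2-\psi(y)\big),\qquad L(v,\psi)=\int\psi\,d\nu+G_{\psi^c}(v).$$

Kantorovich duality gives $\sup_\psi L(v,\psi)=J_\nu(v)$. The function $L$ is concave in $\psi$, and convex in $v\in\mathcal U$ with $L^1$-compact sublevel sets. The minimax theorem for such functions [2, Section 6.2] gives $\sup_\psi\inf_vL=\min J_\nu$.

Take a maximising sequence $\psi_k$ and put $\varphi_k=\psi_k^c$. Adding constants, which does not change $L$, we arrange $\inf_{\mathcal U}G_{\varphi_k}=0$. Then $\varphi_k$ is admissible and $\int\psi_k\,d\nu\to\min J_\nu$. Let $u\in M(\nu)$ have optimal plan $\pi$. Since $\psi_k\le\frac12|\cdot|^2-\Phi_k^*$ on $S$,

$$0\le G_{\varphi_k}(u)+\int\gamma_k\,d\pi\le J_\nu(u)-\int\psi_k\,d\nu\to0.$$

We have $\nabla\Phi_k\in S$ almost everywhere, and $G_{\varphi_k}(u)\to0$ bounds $\Phi_k(0)$. A subsequence of $\Phi_k$ thus converges locally uniformly, with gradients converging almost everywhere. The limit potential $\varphi$ is admissible, $\nabla\Phi\in S$ almost everywhere, and $G_\varphi(u)=0$. Since $\Phi^*\le\liminf\Phi_k^*$, Fatou's lemma gives $\int\gamma\,d\pi=0$. So (2.1) holds.

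*Comparison.* Let $\varphi_\nu$ be a certificate as in (a), and let $\varphi$ be any certificate. The set $D=\{u>0\}$ lies in $\mathcal Z(\varphi)\cap\mathcal Z(\varphi_\nu)$. It has $C^2$ boundary, so the energies of its finitely many components add up, and each of them is zero. By (2.2) an optimal plan is concentrated on the graphs of both $\nabla\Phi$ and $\nabla\Phi_\nu$. Hence $\varphi-\varphi_\nu$ is constant on each component of $D$. Its integral over the component is zero, so $\varphi=\varphi_\nu$ on $\overline D$.

Each $y\in S$ is a limit of common gradients at points of $D$. Thus $y\in\partial\Phi(x_y)\cap\partial\Phi_\nu(x_y)$ for some $x_y\in\overline D$, and $\Phi^*(y)=\Phi_\nu^*(y)$. For almost every $x$ we may take $y=\nabla\Phi_\nu(x)$ and obtain

$$\Phi_\nu(x)=x\cdot y-\Phi^*(y)\le\Phi(x).$$

For strictly convex $\Phi$, equality forces $x=x_y\in\overline D$. This proves (b) and the uniqueness in (a).

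*Continuity.* The $\Phi_{\nu_k}$ are uniformly Lipschitz. Their values at $0$ are bounded above because $F_{\varphi_{\nu_k}}(B(0,1))\ge0$, and below because $\varphi_{\nu_k}$ is negative somewhere. So the $\varphi_{\nu_k}$ are positive outside one ball. This ball contains the supports of the $u_k$, and $\epsilon|Du_k|(\mathbb R^d)=-\int\varphi_{\nu_k}u_k$ is bounded.

Along a subsequence, $\varphi_{\nu_k}\to\varphi$ locally uniformly and $u_k\to u$ in $L^1$. The limit is admissible and (2.1) holds. Hausdorff convergence of the supports gives $\nabla\Phi\in S$ almost everywhere. Hence $\varphi=\varphi_\nu$ and $u\in M(\nu)$. $\square$

**Remark 2.5.** The analysis in [5] is set on a bounded domain $\Omega$, with the penalty $|Dv|(\Omega)$. The minimisers are the same if $\Omega$ is large enough. Indeed, suppose that a certificate satisfies $\varphi>\epsilon$ outside $B=B(0,R)$, and that $\Omega$ contains $\operatorname{supp}\nu$ and $\overline B(0,R+1)$. The divergence theorem on the annulus, with the field $(R+1-|x|)x/|x|$, gives $|D(v1_B)|(\mathbb R^d)\le|Dv|(\Omega)+\int_{\Omega\setminus B}v$ for $v\ge0$. Thus

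$$\epsilon|Dv|(\Omega)+\int_\Omega\varphi v\ \ge\ G_\varphi(v1_B)+\int_{\Omega\setminus B}(\varphi-\epsilon)v,$$

and the proof of Lemma 2.3 applies.

## 3 Discrete Data

In this section $\nu=\sum_{i=1}^Nm_i\delta_{y_i}$, with distinct points $y_i$ and positive weights $m_i$.

### 3.1 Non-uniqueness

Put $r=((d+2)\epsilon)^{1/3}$ and $B_i=B(y_i,r)$, and consider the kernel estimator

$$k_\epsilon=\sum_im_i\frac{1_{B_i}}{|B_i|}.$$

**Theorem 3.1.** *Let $d\ge1$, $N\ge2$ and $\Delta=\min_{i\ne j}|y_i-y_j|$. There is $\epsilon_*>0$, independent of the weights, whose radius satisfies $\Delta/(2\sqrt3)\le r_*<\Delta/2$ and for which the following hold.*

*(i) For $\epsilon<\epsilon_*$ the only minimiser of (1.1) is $k_\epsilon$.*

*(ii) For $\epsilon=\epsilon_*$ both $k_{\epsilon_*}$ and a density $v$ of strictly smaller total variation are minimisers.*

*(iii) For $\epsilon>\epsilon_*$ every minimiser $u$ satisfies $|Du|(\mathbb R^d)\le|Dv|(\mathbb R^d)$ and $W_2(\nu,u)\ge W_2(\nu,v)>W_2(\nu,k_{\epsilon_*})$.*

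*In particular no choice of minimisers is $W_2$-continuous in $\epsilon$.*

*Proof.* Let $V_i$ be the Voronoi cell of $y_i$, and put

$$\kappa=\frac{3d\,r^2}{2(d+2)},\qquad\varphi^\epsilon(x)=\tfrac12\min_i|x-y_i|^2-\kappa.$$

Then $\Phi^\epsilon$ is convex, with gradient $y_i$ on $V_i$. We say that $\epsilon$ is *subcritical* if the closed balls $\overline B_i$ are disjoint, $\varphi^\epsilon$ is admissible, and $\mathcal Z(\varphi^\epsilon)$ consists exactly of the unions of balls $B_i$. In that case $k_\epsilon$ solves (2.1). It is the only solution, because any solution is constant on each $B_i$ and vanishes elsewhere.

*Step 1: $\epsilon$ is subcritical if $2\sqrt3\,r<\Delta$.* We use a calibration, as in the explicit examples of [5, 7]. The Lipschitz field

$$z_0(x)=\frac{(3r^2-|x|^2)_+}{2r^3}\,x$$

satisfies $|z_0|\le1$, with equality only for $|x|=r$. On $B(0,\sqrt3r)$ we have $\epsilon\operatorname{div}z_0=\kappa-\frac12|x|^2$. Put $z=\sum_iz_0(\cdot-y_i)$ and $O=\bigcup_iB(y_i,\sqrt3r)$. For bounded sets of finite perimeter the divergence theorem gives

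$$F_{\varphi^\epsilon}(E)=\epsilon\int_{\partial^*E}(1-z\cdot n_E)\,d\mathcal H^{d-1}+\int_{E\setminus O}\varphi^\epsilon\,dx.\tag{3.1}$$

Since $\varphi^\epsilon>0$ outside $O$, this is nonnegative. It vanishes on unions of the $B_i$. Conversely, if it vanishes, then $1_E$ is constant on each component of $\mathbb R^d\setminus\bigcup_i\partial B_i$ and is zero outside $O$. So $E$ is such a union.

The same argument for a single point shows that $\varphi^\circ=\frac12|x|^2-\kappa$ satisfies

$$F_{\varphi^\circ}\ge0,\qquad\mathcal Z(\varphi^\circ)=\{\emptyset,B(0,r)\}.\tag{3.2}$$

*Step 2: the balls do not touch at the threshold.* Let $\epsilon_*$ be the largest number such that all $\epsilon<\epsilon_*$ are subcritical. Then (i) holds and $\Delta/(2\sqrt3)\le r_*\le\Delta/2$. By passage to the limit, $\varphi^{\epsilon_*}$ is admissible and each $B_i$ lies in $\mathcal Z(\varphi^{\epsilon_*})$. So do unions of these balls.

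Suppose that two balls touch. For $d=1$ their union has energy $-2\epsilon_*$. For $d\ge2$ it has density one at the contact point, contrary to Lemma 2.1(a). Hence $r_*<\Delta/2$.

*Step 3: $\epsilon_*$ is not subcritical.* Suppose that it is. Then there are parameters $\epsilon_k\downarrow\epsilon_*$ that are not subcritical. For large $k$ the corresponding closed balls are disjoint and their unions have zero energy. So the corresponding functional has a minimiser $E_k$ which is not such a union.

Apply Lemma 2.1(b) to the functionals divided by $\epsilon_k$. A subsequence of $E_k$ converges to a union of balls. Thus, for a fixed $r'\in(r_*,\Delta/2)$, eventually $E_k\subset\bigcup_iB(y_i,r')$. At the parameter $\epsilon_k$ we get

$$0\ge F_{\varphi^{\epsilon_k}}(E_k)=\sum_iF_{\varphi^\circ}\big((E_k\cap V_i)-y_i\big).$$

By (3.2), $E_k$ is a union of the balls after all, a contradiction.

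*Step 4: a second minimiser.* Let $\epsilon=\epsilon_*$. By Steps 2 and 3 some $E\in\mathcal Z(\varphi^{\epsilon})$ is not a union of the balls. Each $E\cap B_i$ has zero energy, so by (3.2) it is empty or equal to $B_i$. Hence $E\setminus\bigcup_iB_i$ has positive measure.

The function $\varphi^\epsilon+\kappa$ has mean $\kappa/3$ on each ball and is at least $r^2/2>\kappa/3$ outside the balls. Therefore

$$\epsilon P(E)=-\int_E\varphi^\epsilon\,dx<\frac{2\kappa}3|E|=\frac{\epsilon d}r|E|.$$

For small $t>0$ all coefficients of

$$v=t\,1_E+\sum_i\big(m_i-t|E\cap V_i|\big)\frac{1_{B_i}}{|B_i|}$$

are positive. The functional $G_{\varphi^\epsilon}$ is nonnegative and sublinear, so it vanishes at $v$ and at $k_\epsilon$. Both densities give mass $m_i$ to $V_i$, so both are minimisers. Finally

$$|Dv|(\mathbb R^d)\le tP(E)+(1-t|E|)\frac dr<\frac dr=|Dk_\epsilon|(\mathbb R^d).$$

This proves (ii), and also $W_2(\nu,v)>W_2(\nu,k_{\epsilon_*})$.

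For (iii), compare $u$ with $v$ at the parameter $\epsilon$, and $v$ with $u$ at $\epsilon_*$. The sum of the two inequalities gives $|Du|(\mathbb R^d)\le|Dv|(\mathbb R^d)$. The second one then gives $W_2(\nu,u)\ge W_2(\nu,v)$. $\square$

**Remark 3.2.** For $d=1$ we have $r_*=\Delta/(2\sqrt3)$. At this radius (3.1) still holds, and it vanishes on the convex hull of two closest balls.

For example, let $a=\sqrt3r$ and $\nu_t=\frac12(\delta_{-a-t}+\delta_{a+t})$. The uniform density $v$ on $(-a-r,a+r)$ is a minimiser for $\nu_0$. For $t>0$ the minimiser $u_t$ is the kernel estimator. Let $\varphi_t$ be the certificates above. The symmetric Bregman distance formed with the subgradients $-\varphi_0/\epsilon$ and $-\varphi_t/\epsilon$ is

$$\frac{G_{\varphi_t}(v)+G_{\varphi_0}(u_t)}\epsilon\ \ge\ \frac1\epsilon\int(\varphi_t-\varphi_0)v\,dx\ \ge\ \frac{a-r}{2\epsilon}\,W_2(\nu_0,\nu_t).$$

A bound linear in $W_2$ is stated for this distance in [5, Section 2.5]. For the total variation it cannot be replaced by a higher power.

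### 3.2 Uniqueness on the Line

**Theorem 3.3.** *Let $d=1$ and fix the weights.*

*(i) For all positions and all $\epsilon$, every minimiser is a step function with at most $2N$ jumps.*

*(ii) For each $\epsilon$ the minimiser is unique for Lebesgue almost every $y\in\mathbb R^N$.*

*(iii) For almost every $y$, only finitely many $\epsilon$ admit more than one minimiser.*

*Proof.* The intervals $L_i=\{\Phi_\nu'=y_i\}$ partition the line up to their endpoints. On $\overline L_i$ the function $\varphi_\nu$ is a quadratic polynomial, so it has at most two zeros there. By Lemmas 2.1(c) and 2.2(a), minimisers are locally constant away from these zeros. This proves (i).

Let $V(y)=\min J_\nu$. Then $V(y)$ is the infimum of

$$\sum_i\int\tfrac12|x-y_i|^2v_i\,dx+\epsilon\Big|D\sum_iv_i\Big|(\mathbb R)$$

over all $v_i\ge0$ with $\int v_i=m_i$. So $V(y)-\frac12\sum_im_iy_i^2$ is concave, and hence differentiable almost everywhere. Each $u\in M(\nu)$ provides the supergradient $\big(-\int_{L_i}xu\,dx\big)_i$. At a point of differentiability, the difference $w$ of two minimisers therefore satisfies

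$$\int_{L_i}w\,dx=\int_{L_i}xw\,dx=0\qquad\text{for all }i.\tag{3.3}$$

We go through the cells from left to right. Suppose that $w=0$ to the left of $L_i$; for the first cell use that $w$ has compact support. Since $w$ has at most two jumps in $\overline L_i$, it changes sign at most once in $L_i$. So there is a nonzero affine function $p$ with $pw\ge0$ on $L_i$, and (3.3) gives $w=0$ there. This proves (ii).

By Fubini's theorem, for almost every $y$ the set of parameters with several minimisers is negligible. By (i) we may minimise over step functions with at most $2N$ jumps. On this family $J_\nu$ is a semialgebraic function of the jump points, the values and $\epsilon$, as one sees by using the monotone transport. By the Tarski–Seidenberg theorem the exceptional parameters form a finite union of points and intervals. Being negligible, this set is finite. $\square$

By Theorem 3.1, the bound $2N$ is attained, and for $N\ge2$ the finite set in (iii) is never empty.

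## 4 Generic Data

Throughout this section $1\le d\le7$.

### 4.1 Cartoons and Non-degeneracy

**Definition 1.** A density $u\in\mathcal U$ is a *cartoon* if there is a compact $C^2$ hypersurface $\Gamma$, its *edge set*, such that $u$ is constant on each component of $\mathbb R^d\setminus\Gamma$ and jumps across each component of $\Gamma$.

The components $R_1,\dots,R_\ell$ on which $u>0$ are the *regions* of $u$. Let $n$ be the unit normal on $\Gamma$ pointing towards the smaller value. For small $h\in C^1(\Gamma)$ put $\Gamma(h)=\{x+h(x)n(x):x\in\Gamma\}$. If $E$ is a union of regions, $E(h)$ denotes the correspondingly deformed set.

**Theorem 4.1.** *Let $1\le d\le7$ and $\epsilon>0$. There is an open and dense subset $\mathcal G$ of $(\mathcal P_c,\varrho)$ with the following properties.*

*(i) Every $\nu\in\mathcal G$ has exactly one minimiser $u_\nu$, and $u_\nu$ is a cartoon.*

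*(ii) Every point of $\mathcal G$ has a neighbourhood on which $u_\nu=\sum_{i=1}^\ell c_i(\nu)1_{R_i(h_\nu)}$, with $c_i(\nu)>0$ and edge set $\Gamma(h_\nu)$, for fixed $\Gamma,R_1,\dots,R_\ell$. On this neighbourhood*

$$\|u_\nu-u_{\nu'}\|_{L^1}+\|h_\nu-h_{\nu'}\|_{H^1(\Gamma)}+|c(\nu)-c(\nu')|\le C\,W_1(\nu,\nu')^{1/2}.\tag{4.1}$$

*(iii) For every $\nu\in\mathcal P_c$ and every $u\in M(\nu)$ there are smooth densities $\nu_k\in\mathcal G$ with $\varrho(\nu_k,\nu)\to0$ and $u_{\nu_k}\to u$ in $L^1$. If $\nu$ has a density, they can be chosen to converge to it in $L^1$ as well.*

We first compute variations. Let $\varphi$ be admissible, $E\in\mathcal Z(\varphi)$, and let $\Sigma$ be a component of $\partial E$ with outer normal $n$ and shape operator $A=Dn$. Put

$$j(x,t)=\det(I+tA),\qquad a(x,t,p)=j(x,t)\sqrt{1+|(I+tA)^{-1}p|^2}.$$

For any potential $\varphi'$, moving $\Sigma$ to the graph of $h$ changes $F_{\varphi'}$ by $\mathcal F_{\varphi'}(h)-\mathcal F_{\varphi'}(0)$, where

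$$\mathcal F_{\varphi'}(h)=\int_\Sigma\Big(\epsilon\,a(x,h,\nabla h)+\int_0^{h}\varphi'(x+tn)\,j(x,t)\,dt\Big)d\mathcal H^{d-1}.$$

At $(t,p)=(0,0)$ we have $a_p=0$, $a_t=j_t=H$, $a_{pp}=I$, $a_{pt}=0$ and $a_{tt}=H^2-|A|^2$.

The function $\varphi$ may have a kink along $\Sigma$. By semiconcavity, however, its one-sided derivative $\partial_n^+\varphi$ in the direction $n$ exists everywhere. Using $\epsilon H=-\varphi$ and dominated convergence, we find for $0\le f\in C^1(\Sigma)$ and $\tau\downarrow0$ that

$$\mathcal F_\varphi(\tau f)-\mathcal F_\varphi(0)=\tfrac{\tau^2}2Q_\varphi(f)+o(\tau^2),\qquad Q_\varphi(f)=\int_\Sigma\epsilon|\nabla f|^2+\big(\partial_n^+\varphi-\epsilon|A|^2\big)f^2.$$

Minimality of $E$, approximation and the identity $Q_\varphi(f)=Q_\varphi(|f|)$ give

$$Q_\varphi(f)\ge0\qquad\text{for all }f\in H^1(\Sigma).\tag{4.2}$$

**Definition 2.** A datum $\nu$ is *non-degenerate* if it has a cartoon minimiser for which

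- (N1) every $E\in\mathcal Z(\varphi_\nu)$ is a union of regions, up to a null set;
- (N2) on every component $\Sigma$ of $\Gamma$, $Q_{\varphi_\nu}(f)>0$ for all $0\ne f\in H^1(\Sigma)$;
- (N3) the measures $(\nabla\Phi_\nu)_\#1_{R_i}$, $i=1,\dots,\ell$, are linearly independent.

By Lemma 2.2(b), the sets in (N1) have outer normal $n$. By (N1) every minimiser is a combination of the $1_{R_i}$, and by (N3) it is unique.

### 4.2 Stability

**Proposition 4.2.** *Every non-degenerate $\nu_0$ has a $\varrho$-neighbourhood on which the assertions (i) and (ii) of Theorem 4.1 hold, with the edge set and the regions of its minimiser $u_0$.*

*Proof.* Write $\varphi_0=\varphi_{\nu_0}$. We shrink the neighbourhood finitely many times.

*Step 1: uniform convexity near each edge.* Fix a component $\Sigma$ of $\Gamma$. We claim that there are $\delta,\alpha>0$ such that

$$\big(\mathcal F_{\varphi_\nu}'(h)-\mathcal F_{\varphi_\nu}'(\tilde h)\big)[h-\tilde h]\ge2\alpha\|h-\tilde h\|_{H^1(\Sigma)}^2\tag{4.3}$$

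whenever $\varrho(\nu,\nu_0)$, $\|h\|_{C^1}$ and $\|\tilde h\|_{C^1}$ are less than $\delta$.

Suppose not. Take violating sequences with $\alpha_k\to0$, $\nu_k\to\nu_0$ and $h_k,\tilde h_k\to0$ in $C^1$. Put

$$f_k=\frac{h_k-\tilde h_k}{\|h_k-\tilde h_k\|_{H^1}},\qquad b_k(x)=\frac{\varphi_{\nu_k}(x+h_kn)-\varphi_{\nu_k}(x+\tilde h_kn)}{h_k-\tilde h_k},$$

with $b_k=\partial_n^+\varphi_0$ where the denominator vanishes. The $b_k$ are uniformly bounded. Apply the mean value theorem to $a_t$, $a_p$ and $j$, and use Lemma 2.4(c) and $\varphi_0=-\epsilon H$ on $\Sigma$. This gives

$$\limsup_k\int_\Sigma\epsilon|\nabla f_k|^2+(b_k-\epsilon|A|^2)f_k^2\le0.\tag{4.4}$$

Fix $x\in\Sigma$ and $s>0$. For large $k$, the slope of the convex function $t\mapsto\Phi_{\nu_k}(x+tn)$ between $h_k(x)$ and $\tilde h_k(x)$ is at most its slope between $s$ and $2s$. Letting $k\to\infty$ and then $s\downarrow0$, we obtain $\liminf b_k(x)\ge\partial_n^+\varphi_0(x)$.

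Along a subsequence $f_k\to f$ weakly in $H^1$ and strongly in $L^2$. Fatou's lemma and (4.4) give $Q_{\varphi_0}(f)\le0$, so $f=0$ by (N2). Then (4.4) gives $\|f_k\|_{H^1}\to0$, a contradiction.

By (4.3), $\mathcal F_{\varphi_\nu}$ has at most one critical point $h$ in the $C^1$-ball of radius $\delta$. If there is one, then for all $\tilde h$ in this ball

$$\mathcal F_{\varphi_\nu}(\tilde h)-\mathcal F_{\varphi_\nu}(h)\ge\alpha\|\tilde h-h\|^2_{H^1(\Sigma)}.\tag{4.5}$$

*Step 2: structure of the minimisers.* Let $\nu_k\to\nu_0$ and $u_k\in M(\nu_k)$. Then $u_k\to u_0$ in $L^1$ by Lemma 2.4(c). By Lemma 2.1, for large $k$ every element of $\mathcal Z(\varphi_{\nu_k})$ has the form $E(h)$ with $E\in\mathcal Z(\varphi_0)$, and the norms $\|h\|_{C^1(\partial E)}$ tend to zero uniformly.

On each component of $\partial E$, the function $h$ is a critical point of $\mathcal F_{\varphi_{\nu_k}}$. By Step 1 it depends only on $\nu_k$ and on the component. Call it $h_{\nu_k}$, and set $h_{\nu_k}=0$ on components of $\Gamma$ that do not occur.

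By (N1) all level sets of $u_k$ are unions of the sets $R_i(h_{\nu_k})$. Hence $u_k=\sum_ic_{i,k}1_{R_i(h_{\nu_k})}$, and the coefficients converge to those of $u_0$. For large $k$ they are positive, and $u_k$ jumps across every component of $\Gamma(h_{\nu_k})$ by an amount bounded below. In particular all components occur, so $\Gamma(h_{\nu_k})$ is of class $C^2$.

The sequences were arbitrary. So this description holds, with uniform bounds, for all minimisers of all data near $\nu_0$.

*Step 3: the edges.* Let $\nu,\nu'$ be near $\nu_0$ and put $\omega=W_1(\nu,\nu')$. Let $u\in M(\nu)$ and $u'\in M(\nu')$ have coefficient vectors $c$ and $c'$. All these measures are supported in a fixed ball. Gluing plans gives $|J_\nu(v)-J_{\nu'}(v)|\le C\omega$ for $v=u,u'$, and hence $J_\nu(u')-J_\nu(u)\le C\omega$. If $\pi$ is optimal from $u'$ to $\nu$, then (2.2) yields

$$G_{\varphi_\nu}(u')+\int\gamma_\nu\,d\pi\le C\omega.\tag{4.6}$$

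Each level set of $u'$ has the form $E(h_{\nu'})$ with $E\in\mathcal Z(\varphi_0)$. Since $F_{\varphi_\nu}(E(h_\nu))\ge0$, inequality (4.5) gives

$$F_{\varphi_\nu}(E(h_{\nu'}))\ge\alpha\|h_{\nu'}-h_\nu\|^2_{H^1(\partial E)}.$$

We integrate over the levels and use the lower bound on the jumps. This gives $\|h_{\nu'}-h_\nu\|_{H^1(\Gamma)}\le C\omega^{1/2}$, and therefore $|R_i(h_\nu)\,\triangle\,R_i(h_{\nu'})|\le C\omega^{1/2}$.

*Step 4: the values.* We use the Fenchel gap to control the distance of $\pi$ from the graph of $\nabla\Phi_\nu$. Related estimates are found in [6, 12]. For a unit vector $e$, $\tau>0$ and a point $x$ of differentiability, the definition of $\Phi_\nu^*$ and convexity give

$$\tau\,|(y-\nabla\Phi_\nu(x))\cdot e|\le\Phi_\nu(x+\tau e)+\Phi_\nu(x-\tau e)-2\Phi_\nu(x)+\gamma_\nu(x,y).$$

The second difference is nonnegative. Its integral along any line parallel to $e$ is at most $2\operatorname{Lip}(\Phi_\nu)\tau^2$. The density $u'$ is uniformly bounded and supported in a fixed ball, so (4.6) implies

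$$\int|y-\nabla\Phi_\nu(x)|\,d\pi\le C\inf_{\tau>0}\Big(\tau+\frac\omega\tau\Big)\le C\omega^{1/2}.\tag{4.7}$$

By (N3) there are $g_1,\dots,g_\ell\in C_c^\infty(\mathbb R^d)$ such that the matrix

$$(K_\nu)_{li}=\int_{R_i(h_\nu)}g_l(\nabla\Phi_\nu)\,dx$$

is invertible at $\nu=\nu_0$. It is continuous at $\nu_0$, so its inverse is bounded nearby. Now

$$\int g_l\,d\nu=(K_\nu c)_l,\qquad\int g_l(\nabla\Phi_\nu)\,u'\,dx=(K_\nu c')_l+O(\omega^{1/2}),$$

the second relation by Step 3. By (4.7) the left-hand sides differ by $O(\omega^{1/2})$. Hence $|c-c'|\le C\omega^{1/2}$, and (4.1) follows. The choice $\nu'=\nu$ gives uniqueness. $\square$

### 4.3 Density

We perturb the certificate and then read off the datum that it certifies. Using a perturbation to make critical hypersurfaces non-degenerate is a familiar idea for minimal surfaces [16]. Here the perturbation must keep the chosen level sets at energy zero, keep all other energies nonnegative, and preserve the convexity of $\Phi$.

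**Proposition 4.3.** *Let $\nu\in\mathcal P_c$ and $u\in M(\nu)$. There are non-degenerate, absolutely continuous data converging to $\nu$ in $\varrho$ whose minimisers converge to $u$ in $L^1$. If $\nu$ has a density, these data can be chosen to converge in $L^1$ as well.*

*Proof.* *Step 1: reduction to cartoons.* For small $\sigma>0$ let $u^\sigma$ be the function $\sigma\sum_{1\le i\le\sigma^{-2}}1_{\{u>i\sigma\}}$ divided by its integral. By Lemma 2.2 it is a cartoon with $G_{\varphi_\nu}(u^\sigma)=0$. So it is a minimiser for $\nu^\sigma=(\nabla\Phi_\nu)_\#u^\sigma$.

As $\sigma\to0$ we have $u^\sigma\to u$ in $L^1$, and hence $\nu^\sigma\to\nu$ in the norm of measures. Since $\nu^\sigma\ll\nu$, the convergence also holds in $\varrho$. We may therefore assume that $u$ is a cartoon with edge set $\Gamma$. Write $\varphi=\varphi_\nu$.

*Step 2: the perturbation.* By Lemma 2.1 the set

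$$\{(x,n_E(x)):E\in\mathcal Z(\varphi),\ x\in\partial E\}$$

is compact. By Lemma 2.2(b) it is the graph of a function, which is then continuous. Extending and smoothing this function, we obtain $X\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ with

$$X\cdot n_E>\tfrac12\quad\text{on }\partial E\qquad\text{for all }E\in\mathcal Z(\varphi).\tag{4.8}$$

Near $\Gamma$ let $s$ be the signed distance to $\Gamma$, increasing in the direction $n$. It is of class $C^2$. Let $\Theta_t$ be the flow of $X$. By (4.8), the map $(x,t)\mapsto\Theta_t(x)$ is a $C^2$ diffeomorphism from some $\Gamma\times(-t_0,t_0)$ onto a neighbourhood $U$ of $\Gamma$, and $s(\Theta_tx)$ has the sign of $t$. Define $q$ on $U$ by

$$q(\Theta_tx)=\int_0^ts(\Theta_\tau x)\exp\Big(-\int_\tau^t\operatorname{div}X(\Theta_{\tau'}x)\,d\tau'\Big)d\tau.$$

Then $q\in C^2(U)$ and $\operatorname{div}(qX)=s$. Moreover $q=0$ on $\Gamma$ and $q>0$ on $U\setminus\Gamma$.

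Choose $\theta\in C_c^\infty(U;[0,1])$ equal to one near $\Gamma$. Put $\bar q=\theta q+1-\theta$ and

$$\chi=\operatorname{div}(\bar qX)=\theta s+q\,X\cdot\nabla\theta+\operatorname{div}\big((1-\theta)X\big).$$

The last expression shows that $\chi\in C^2_c(\mathbb R^d)$. On $\Gamma$ we have $\chi=0$ and $\partial_n\chi=1$.

*Step 3: the perturbed energy.* Let $\tilde\varphi=\varphi+\eta\chi$ with $\eta>0$. By Lemma 2.1 and (4.8), for small $\eta$ every minimiser $E$ of $F_{\tilde\varphi}$ has $X\cdot n_E>0$ on its boundary. Consequently

$$F_{\tilde\varphi}(E)=F_\varphi(E)+\eta\int_{\partial E}\bar q\,X\cdot n_E\,d\mathcal H^{d-1}\ge0.$$

So $F_{\tilde\varphi}\ge0$, and every set of zero energy has its boundary in $\Gamma$. The same formula shows that the level sets of $u$ still have zero energy. By (4.2), on each component of $\Gamma$,

$$Q_{\tilde\varphi}(f)=Q_\varphi(f)+\eta\int f^2\ge\eta\int f^2.\tag{4.9}$$

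*Step 4: restoring convexity.* Let $\beta=\|D^2\chi\|_\infty>0$ and $\lambda^3=1+2\beta\eta$, and put

$$\hat\varphi(x)=\lambda^{-1}\tilde\varphi(x/\lambda),\qquad\hat u(x)=\lambda^{-d}u(x/\lambda),\qquad\hat\nu=(\nabla\hat\Phi)_\#\hat u.$$

Then $F_{\hat\varphi}(\lambda E)=\lambda^{d-1}F_{\tilde\varphi}(E)$ and

$$D^2\hat\Phi\ge\big(1-\lambda^{-3}(1+\beta\eta)\big)I=\lambda^{-3}\beta\eta\,I.$$

Thus $\hat\varphi$ is a certificate for $\hat\nu$, with minimiser $\hat u$. The map $\nabla\hat\Phi^*$ is a Lipschitz left inverse of $\nabla\hat\Phi$, so $\hat\nu$ is absolutely continuous. Moreover $\hat\nu=(T_\eta)_\#u$, where

$$T_\eta(x)=\nabla\hat\Phi(\lambda x)=(\lambda-\lambda^{-2})x+\lambda^{-2}\big(\nabla\Phi(x)-\eta\nabla\chi(x)\big).$$

On $\operatorname{supp}u$ we have $|T_\eta-\nabla\Phi|\le C\eta$. Hence $\varrho(\hat\nu,\nu)\to0$ as $\eta\to0$. Also $\hat u\to u$ in $L^1$.

*Step 5: $\hat\nu$ is non-degenerate.* By Lemma 2.4(b), $\varphi_{\hat\nu}\ge\hat\varphi$, with equality on $\operatorname{supp}\hat u$ and strict inequality almost everywhere else. So a set in $\mathcal Z(\varphi_{\hat\nu})$ belongs to $\mathcal Z(\hat\varphi)$ and lies in $\operatorname{supp}\hat u$. Its boundary lies in $\lambda\Gamma$ by Step 3. This is (N1).

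On $\lambda\Gamma\subset\operatorname{supp}\hat u$ we have $\partial_n^+\varphi_{\hat\nu}\ge\partial_n^+\hat\varphi$. Dilation multiplies the form in (4.9) by $\lambda^{d-3}$, so (N2) follows. Finally $\nabla\Phi_{\hat\nu}=\nabla\hat\Phi$ almost everywhere on the regions, and the left inverse gives (N3).

*Step 6: convergence of densities.* Suppose that $\nu$ has a density $\rho$, and let $\rho_\eta$ be the density of $\hat\nu$. McCann's change of variables formula ([14, Theorem 4.4], [15, Theorem 4.8]) gives

$$\int\sqrt\rho=\int\sqrt{u\det D^2\Phi},\qquad\int\sqrt{\rho_\eta}=\int\sqrt{u\det DT_\eta},$$

with derivatives in the sense of Alexandrov. Since $DT_\eta\to D^2\Phi$ almost everywhere, Fatou's lemma gives $\liminf\int\sqrt{\rho_\eta}\ge\int\sqrt\rho$.

Let $g$ be a weak $L^2$ limit point of $\sqrt{\rho_\eta}$. The supports are uniformly bounded, so $\int g\ge\int\sqrt\rho$. Narrow convergence and weak lower semicontinuity give $\int\zeta g^2\le\int\zeta\rho$ for all continuous $\zeta\ge0$, so $g\le\sqrt\rho$. Hence $g=\sqrt\rho$. All the $L^2$ norms equal one, so the convergence is strong, and $\rho_\eta\to\rho$ in $L^1$. $\square$

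*Proof of Theorem 4.1.* Let $\mathcal G$ be the union of open neighbourhoods given by Proposition 4.2, over all non-degenerate data. Then (i) and (ii) hold, and $\mathcal G$ is dense by Proposition 4.3.

For (iii), mollify the data of Proposition 4.3. Their mollifications converge in $\varrho$ and in $L^1$, and eventually lie in $\mathcal G$. The minimisers converge by (4.1). A diagonal sequence has the required properties. $\square$

### 4.4 Random Sampling and Other Consequences

**Corollary 4.4.** *Let $d\le7$, fix $\epsilon$, and let $\nu^N$ be the empirical measure of $N$ independent samples from $\nu\in\mathcal G$. Almost surely, for all large $N$, the estimator $u_{\nu^N}$ is unique and is a cartoon. It has as many regions as $u_\nu$ and a diffeomorphic edge set, and*

$$\|u_{\nu^N}-u_\nu\|_{L^1}\le C\,W_1(\nu^N,\nu)^{1/2}.$$

*Proof.* Almost surely $\varrho(\nu^N,\nu)\to0$, so Theorem 4.1(ii) applies. $\square$

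For such data the estimator is a histogram with free bins whose number stops changing as the sample grows.

**Corollary 4.5.** *For $d\le7$ there is $c_d>0$ with the following property. If $\operatorname{diam}(\operatorname{supp}\nu)\le c_d\,\epsilon^{1/3}$, then the minimiser is unique and is the uniform density on a domain diffeomorphic to a ball.*

*Proof.* By (3.2), $\delta_0$ satisfies (N1) and (N3) with the single region $B(0,r)$. On its boundary $\partial_n\varphi^\circ-\epsilon|A|^2=3r/(d+2)>0$, which gives (N2). Apply Proposition 4.2 with $\epsilon=1$. The general case follows by translation and scaling, since a dilation by $\lambda$ takes minimisers for $\epsilon$ to minimisers for $\lambda^3\epsilon$. $\square$

The local estimate (4.1) has no global counterpart, even for smooth data.

**Corollary 4.6.** *Let $d\le7$ and $\epsilon>0$. There are smooth densities $\nu_k,\nu_k'\in\mathcal G$, supported in one ball, with $W_2(\nu_k,\nu_k')\to0$ and $\liminf\|u_{\nu_k}-u_{\nu_k'}\|_{L^1}>0$.*

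*Proof.* Scale a two-point datum so that $\epsilon_*=\epsilon$. Apply Theorem 4.1(iii) to two of its minimisers. $\square$

## 5 Conclusions

For every sample with at least two distinct points, the model (1.1) passes through a transition at which it does not determine an estimator. In dimensions up to seven, non-uniqueness at a fixed parameter is confined to a $\varrho$-nowhere dense set of data. Outside such a set the minimiser is a cartoon in the literal sense, with locally stable edges and values.

Several questions remain open. We have not proved almost sure uniqueness for a fixed sample size when $d\ge2$. We do not know whether the exponent in (4.1) is optimal, or whether the Hausdorff term in $\varrho$ can be dropped for data in a fixed compact set. Our arguments for generic data do not cover edges meeting the boundary of a domain, nor $d\ge8$, where sets of prescribed curvature can be singular.
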